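# Multi-Stage OCMT Can Select Almost All Noise Variables After It Has Found Every Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

The One Covariate at a Time Multiple Testing (OCMT) procedure of Chudik, Kapetanios and Pesaran (2018) repeats a round of t-tests, conditioning each round on the covariates already selected. We construct IID Gaussian regressions with one signal, $n$ covariates and $T$ of polynomial order in $n$, in which the first round finds the signal and later rounds run away.

For every first-stage critical value exponent $\delta<1$, the false positive rate can tend to one even when all other covariates are jointly independent of the signal and the response. For $\delta\ge1$ and later-stage exponent $\delta^*\ge\max(2,\delta)$, $O(\ln n)$ borderline pseudo-signals that are correlated with noise variables can cause almost all covariates to be selected. With polylogarithmically many pseudo-signals and a polylogarithmic condition number, the number of stages can reach $\min(n,T)$ up to logarithmic factors. These last two events have probability at least $1-pn^{1-\delta}-o(1)$, where $p$ is the nominal size. The designs violate the sparse projection condition of the original theory, and show how far that theory can be extended.

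**Keywords:** OCMT, multiple testing, selection bias, false positive rate, lower bounds

**JEL Classifications:** C52, C55

## 1 Introduction

This paper establishes limits on the guarantees available for the OCMT procedure of Chudik, Kapetanios and Pesaran (2018, hereafter CKP). OCMT selects every covariate that is individually significant. It then conditions on the selected covariates and tests the rest again, until a stage adds nothing. The later stages are meant to uncover hidden signals, so they should be idle once every signal has been found.

Theorem 1 of CKP supports this view. With $k$ signals and $T=\ominus(n^{\kappa_1})$, its bounds give at most $k$ stages and a vanishing false positive rate (FPR) when $\delta>\max(0,1-\kappa_1/3)$ and $\delta^*>1$. Its hypotheses include three restrictions on the design:

- **(R1)** Noise variables are independent of signals and pseudo-signals (their Assumption 3).
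- **(R2)** Pseudo-signals have net effects well above the detection boundary.
- **(R3)** The projection of a candidate on the selected covariates has boundedly many nonzero coefficients (their Assumption 5).

We show what happens without these restrictions. All our designs are IID Gaussian, have one strong signal, and have an error independent of the covariates.

Theorem 1 keeps (R1) and (R2) and drops only (R3). For every $\delta<1$, the FPR can then tend to one.

Theorems 2–4 drop all three restrictions and cover $\delta\ge1$ and $\delta^*\ge\max(2,\delta)$, including the values $(1,2)$ that CKP use. Their conclusions hold with probability at least $1-pn^{1-\delta}-o(1)$. The number of stages can be $\min(n,T)$ up to logarithms, although $k=1$. One sequence of designs makes OCMT select almost everything for all such exponents. If the design may depend on the critical values, $O(\ln n)$ pseudo-signals suffice for this. Proposition 2 shows that the collinearity in Theorem 2 and the number of pseudo-signals in Theorem 4 are of the smallest possible order, among Gaussian designs with $o(T)$ signals and pseudo-signals whose signals are all found in the first stage.

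The cause is selection bias. A borderline covariate that is *not* selected reveals about one bit of the regression error. A covariate that aggregates many such bits becomes highly significant in the next stage. It can then move a new group of covariates to the borderline, and the process repeats.

The aggregation step is not new. It goes back in spirit to Freedman (1983) and resembles the boosting attack of Blum and Hardt (2015). The closest antecedent is the design of Berk et al. (2013, Section 6.2), extended by Bachoc et al. (2018), in which one regressor is equally correlated with $m$ orthogonal regressors. There an adversary who sees the data can choose a submodel that produces a t-ratio of order $\sqrt m$. Our contribution is to make a fixed, Bonferroni-corrected rule do this by itself, repeatedly, and even when it starts from pure noise.

Among related procedures, Chudik et al. (2024) analyse single-stage OCMT under parameter instability. Kozbur (2020) and Kapetanios et al. (2026) admit one covariate per stage. The latter paper also shows that OCMT retains proxies for the signals in its first stage. Su (2018) shows that sequential procedures make early mistakes when there are many signals. In our examples the mistakes come after the only signal has been removed from the residual.

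Section 2 sets out the model, Section 3 gives the constructions, Section 4 treats sharpness and further consequences, and Section 5 concludes. Proofs are in Appendix A and lemmas in Appendix B.

**Notations:** $C$ denotes a positive absolute constant that may change between occurrences. We write $f_n=\ominus(g_n)$ if the ratio is bounded away from zero and infinity. The standard normal density and upper tail probability are $\phi$ and $\bar\Phi$. Limits are taken as $n,T\to\infty$.

## 2 The Model and the OCMT Procedure

The data generating process is
$$y_t=\sum_{i\in K}\beta_ix_{it}+u_t,\qquad t=1,\dots,T,\tag{1}$$
where $K\subseteq\{1,\dots,n\}$ indexes the $k$ *signals*. The $k^*$ other covariates that are correlated with some signal are *pseudo-signals*. The rest are *noise variables*. The net effect of covariate $i$ is $\theta_i=\mathrm{Cov}(x_{it},y_t)$. The FPR is the fraction of the $n-k$ non-signals that are selected.

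Let $y$ and $x_i$ be the $T\times1$ observation vectors. For $|S|\le T-3$, let $M_S$ project off the constant and $X_S=(x_i)_{i\in S}$. The t-ratio of $x_i$ given $S$ is
$$t_i(S)=\frac{x_i'r(S)}{s_i(S)},\qquad r(S)=\frac{M_Sy}{\|M_Sy\|},\qquad s_i(S)=\frac{\|(M_S-r(S)r(S)')x_i\|}{\sqrt T}.\tag{2}$$
This is the statistic in equation (16) of CKP, since both equal $\sqrt T\hat\varrho/\sqrt{1-\hat\varrho^2}$, where $\hat\varrho$ is the sample partial correlation.

OCMT starts from $S_0=\emptyset$ and sets
$$S_g=S_{g-1}\cup\{i\notin S_{g-1}:|t_i(S_{g-1})|>c_g\},$$
with $c_g=c_2$ for all $g\ge2$. It stops when a stage adds nothing or when $|S_g|>T-3$. We write $\hat P$ for the number of stages that add a covariate. The *standard critical values* are defined by
$$2\bar\Phi(c_1)=pn^{-\delta},\qquad 2\bar\Phi(c_2)=pn^{-\delta^*},\qquad 0<p<1,\quad 0<\delta\le\delta^*.$$

**Assumption 1** *The vectors $(x_{1t},\dots,x_{nt})$ are IID $N(0,\Sigma)$, with $\Sigma$ positive definite. The errors are IID $N(0,\sigma^2)$, with $\sigma^2>0$, and are independent of the covariates. The parameters may depend on $n$ and $T$.*

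**Assumption 2** *The critical values satisfy $c_1\le c_2$, $\alpha_n:=2n\bar\Phi(c_1)=O(1)$, $n^2\bar\Phi(c_2)=O(1)$ and $c_2^{14}\le\min(n,T)$.*

Every design below satisfies Assumption 1, with $k=1$ and $\beta_1=\sigma^2=1$. Theorem 1 does not use Assumption 2. When $T=\ominus(n^{\kappa_1})$ with $\kappa_1>0$, Assumption 2 covers the standard critical values with $\delta\ge1$ and $\delta^*\ge2$. For these, $\alpha_n=pn^{1-\delta}$ and $c_2^2\sim2\delta^*\ln n$. It also allows much larger critical values.

Under Assumption 2, *with high probability* means with probability at least $1-\alpha_n-o(1)$.

We measure collinearity by
$$\Lambda=\max_S\lambda_{\max}(R_S),$$
where $R_S$ is the population partial correlation matrix of the covariates outside $S$ given those in $S$. It is at most the condition number of $\Sigma$.

## 3 Runaway Selection

All constructions rest on the following identity for $\xi\sim N(0,1)$:
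$$E\big[\xi\,I(|h+\xi|\le c)\big]=-\psi_c(h),\qquad \psi_c(h):=\phi(c-h)-\phi(c+h).\tag{3}$$
For large $c$, an unselected covariate carries an appreciable bias only when its noncentrality $|h|$ is close to $c$. Below, *innovations* are independent $N(0,I_T)$ vectors.

### 3.1 Noise that is independent of the signal

**Theorem 1** *Let $T=\ominus(n^{\kappa_1})$ with $\kappa_1>0$, and use the standard critical values with any $0<\delta<1$ and any $\delta^*\ge\delta$. There are designs with one signal and no pseudo-signals, in which the noise variables are jointly independent of the signal and the error, such that the signal is selected in the first stage with probability tending to one and $FPR\to_p1$.*

**Remark 1** These designs satisfy Assumptions 1–4 and 6 of CKP, and their Assumption 5 in the first stage. Assumption 5 fails in the second stage, where the projections have a growing number of nonzero coefficients. CKP present that assumption as technical. Theorem 1 shows that their FPR result is false without it.

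The range of $\delta$ cannot be extended past one. If $\delta>1$, there are no pseudo-signals and the first stage finds the signals, then Lemma A1 and a union bound show that no noise variable is selected, with probability tending to one.

### 3.2 Chain designs

When $\delta\ge1$, we start the process with a few borderline pseudo-signals. A *chain design* has blocks $g=1,\dots,G$. Block $g$ consists of a *hub* $w_g$ and $m_g$ *spokes* $z_{gi}$. They are built from innovations $u$, $f_g$ and $e_{gi}$ by
$$y=w_1+u,\qquad w_1=f_1,\qquad z_{gi}=\rho_{gi}w_g+e_{gi},\qquad w_{g+1}=f_{g+1}-m_g^{-1/2}\sum_{i=1}^{m_g}e_{gi},\tag{4}$$
with $0<\rho_{gi}\le1$. There may also be a *terminal block* $G+1$, whose spokes share one loading $\rho_{G+1}$. Any remaining covariates are further innovations.

The signal is $w_1$ and the pseudo-signals are its $m_1$ spokes. All other covariates are noise variables, jointly independent of $(y,w_1)$.

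We compare OCMT with a *scheduled* procedure, whose selected sets are $\bar S_0=\emptyset,\bar S_1,\dots,\bar S_G$. At stage $g$ it adds $w_g$ and every covariate in blocks $1,\dots,g$ with $|t_i(\bar S_{g-1})|>c_g$. Define
$$W_g=w_g'r(\bar S_{g-1}),\qquad V_g=W_g/\sqrt{m_{g-1}},\qquad m_0=T.$$
Also put $a_1=2^{-1/2}$, and $a_g=1$ for $g\ge2$.

**Proposition 1** *Suppose Assumption 2 holds, $m_g\ge c_2^2$ for $g\le G$, and $N:=\sum_{g\le G}(1+m_g)\le T/c_2^3$. Let*
$$\Delta_g=c_2m_g^{-1/2}+(m_g/T)^{1/2}+c_2\big(N/T+T^{-1/2}+\max_i\rho_{gi}^2\big).$$
*With high probability, all of the following hold.*

*(a) $|V_1-2^{-1/2}|\le c_1T^{-1/2}$, and for every $g\le G$,*
$$\Big|V_{g+1}-\frac{a_g}{m_g}\sum_i\psi_{c_g}(\rho_{gi}W_g)\Big|\le C\Delta_g.$$

*(b) For every $g\le G$, the fraction of the spokes of block $g$ that lie in $\bar S_g$ is at least $m_g^{-1}\sum_i\bar\Phi(c_g-\rho_{gi}W_g)-C\Delta_g$.*

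*(c) If $W_g>2c_2$ for all $g\le G$, then $S_g=\bar S_g$ for all $g\le G$. If also $\rho_{G+1}W_{G+1}\ge4c_2$, then OCMT selects every terminal spoke at stage $G+1$.*

With equal loadings, part (a) makes the noncentrality of successive blocks follow approximately the map $h\mapsto c_2\exp[-(h-c_2)^2/2]$. This map has a fixed point at $c_2$, with derivative zero. The chain therefore keeps itself on the borderline.

**Theorem 2** *Suppose Assumption 2 holds, and let $\bar N=\min(n,T/c_2^4)$. There are designs with one signal, $k^*=\lceil c_2^8\rceil$, $\Lambda\le302c_2^2$ and condition number $O(c_2^4)$ such that, with high probability, the signal is selected in the first stage,*
$$\hat P\ge(1-o(1))\bar N/c_2^8,$$
*and at least $(1/2-o(1))\bar N$ noise variables are selected.*

For example, with standard critical values and $n=\ominus(T)$, the number of stages is at least of order $T/\ln^6T$.

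The design in Theorem 2 is tuned to the critical values. Spreading the loadings geometrically removes the need for tuning.

**Theorem 3** *Let $T=\ominus(n^{\kappa_1})$ with $\kappa_1>0$. There is one sequence of designs with one signal, $k^*=\lceil\ln^{11}n\rceil$ and $\Lambda=O[\max(1,n/T)\ln^{10}n]$ that has the following property. For any critical values satisfying Assumption 2 and $c_2\le\ln n$, with high probability the signal is selected in the first stage and*
$$FPR\ge1-O(\ln^{-4}n).$$

**Theorem 4** *Suppose Assumption 2 holds. There is an absolute constant $C_0$ with the following property. For any integers with $C_0c_2^2\le k^*\le T/c_2^4$ and $1\le L\le n-k^*-2$, there is a design with one signal, $k^*$ pseudo-signals and*
$$\Lambda\le24\max(1,\,256c_2^2L/k^*)$$
*such that, with high probability, the first stage selects the signal and no noise variable, and the second stage selects at least $L$ noise variables.*

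Taking $k^*=\lceil C_0c_2^2\rceil$ and $L=n-k^*-2$ gives $FPR=1-o(1)$ with high probability. For standard critical values this uses $O(\ln n)$ pseudo-signals. Stopping after the first stage would have given a model with the signal and no noise variable.

## 4 Extensions

### 4.1 Sharpness

**Proposition 2** *Suppose Assumptions 1 and 2 hold, $k+k^*=o(T)$ and $\Pr(K\subseteq S_1)\to1$.*

*(a) If $k^*\le c_2^2/4$, then with high probability nothing is added after the first stage.*

*(b) If $\Lambda\le c_2^2/200$, then with high probability at most $100\Lambda k^*/c_2^2$ covariates are added after the first stage.*

Thus the order $c_2^2$ cannot be reduced, either for $k^*$ in Theorem 4 or for $\Lambda$ in Theorem 2. Equivalently, within these assumptions, a critical value $c_2$ of order $\sqrt{\ln n+\Lambda}$ is necessary and sufficient to keep the number of later selections $O(k^*)$ in the worst case. No fixed $\delta^*$ achieves this for all designs.

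### 4.2 Decaying net effects and a fixed data generating process

Theorem 3 of CKP concludes that the FPR vanishes when the ordered net effects decay geometrically or polynomially. Its proof bounds the rejections in a single round of tests. Decay alone does not give that conclusion for the multi-stage procedure.

To see this, take the example after Theorem 4, with standard critical values and $T=\ominus(n^{\kappa_1})$. Its $O(\ln T)$ pseudo-signals have $\theta_i=c_1\sqrt{2/T}\le T^{-1/4}$. Hence $|\theta_i|\le\varrho^{i-1}$ for all $i$ and some fixed $\varrho<1$.

The failure also does not require parameters that change with the sample size.

**Corollary 1** *Let $T=T(n)=\ominus(n^{\kappa_1})$ with $\kappa_1>0$. There is a fixed infinite Gaussian sequence of covariates, with $y_t=x_{1t}+u_t$, whose nonzero net effects can be ordered so that they are $O(i^{-\gamma})$ for every $\gamma>0$. When OCMT is applied to the first $n$ covariates, with critical values as in Theorem 3, the conclusion of that theorem holds along a subsequence.*

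### 4.3 Estimation after selection

Let $\tilde\beta$ and $\tilde u$ be the coefficient and residual vectors of the final regression, with zero coefficients for unselected covariates.

**Corollary 2** *In Theorem 3, let $n=\lfloor T/2\rfloor$ and use standard critical values with $\delta>1$ and $\delta^*\ge2$. Then $T^{-1}\|\tilde u\|^2\to_p\sigma^2/2$, and $\|\tilde\beta-\beta\|$ is bounded away from zero in probability.*

## 5 Conclusion

A Bonferroni correction accounts for the number of tests in a stage. It does not account for the information about the error that is carried by the conditioning set. Because OCMT admits all significant covariates at once, this information can reproduce itself from stage to stage.

The results are asymptotic and worst-case. The constants are not optimised, and we make no claim about how often the effect occurs in applications.

## A Appendix

### A.1 Standard inequalities

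**(F1)** For $x>0$, $\Pr(\chi^2_\nu\le\nu-2\sqrt{\nu x})\le e^{-x}$ and $\Pr(\chi^2_\nu\ge\nu+2\sqrt{\nu x}+2x)\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1).

**(F2)** With probability at least $1-2e^{-x^2/2}$, all singular values of a $d\times m$ standard Gaussian matrix with $d\ge m$ lie within $\sqrt m+x$ of $\sqrt d$ (Davidson and Szarek, 2001, Theorem II.13).

**(F3)** Let $Y_1,\dots,Y_m$ be independent, each bounded in absolute value by one or by the absolute value of a standard normal variable. Then $|\sum_i(Y_i-EY_i)|\le Cx\sqrt m$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Section 2.6).

**(F4)** Let $F$ be a $b$-Lipschitz function of a standard Gaussian vector, with $\Pr(F>0)\le\bar\Phi(q)$ and $q\ge0$. Then, for $x\ge0$,
$$\Pr(F>x)\le\bar\Phi(q+x/b)\le\bar\Phi(q)e^{-x^2/(2b^2)}.$$
This follows from the Gaussian isoperimetric inequality (Borell, 1975).

Assumption 2 implies $c_1\to\infty$ and $n\le\exp[(1/4+o(1))c_2^2]$. Inequalities below are asserted for sufficiently large $n$.

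### A.2 Proofs of Propositions and Theorems

#### A.2.1 Proof of Theorem 1

Fix $\epsilon>0$ with $\epsilon^2<\min\{\delta,(1-\delta)/2,\kappa_1/8\}$. Put
$$m=\lceil\ln^2n\rceil,\qquad b=c_1\sqrt{1+2\epsilon^2},\qquad J=\lceil e^{(b-\epsilon)^2/2}\rceil.$$
Since $c_1^2\sim2\delta\ln n$, we have $J=n^{\delta(1+2\epsilon^2)+o(1)}$, and so $Jm=o(n)$.

Take innovations $x_1,u,f_j,e_0,e_i,e_{ji},v_l$. Let $y=x_1+u$, and define the noise variables
$$w_j=f_j+\epsilon e_0,\qquad z_{ji}=w_j+\epsilon e_i+T^{-1}e_{ji},\qquad q_l=m^{-1/2}\sum_{i=1}^me_i+\epsilon v_l,$$
for $1\le j\le J$, $1\le i\le m$ and $1\le l\le n-1-J(m+1)$. Each covariate contains an innovation absent from those listed before it, so $\Sigma$ is positive definite. The signal has a first-stage t-ratio of order $\sqrt T$ and is selected.

It suffices to show that every $q_l$ is selected in the second stage. All statements below hold with probability tending to one.

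*First stage.* Let $F_j=f_j'r(\emptyset)$ and $\xi_i=e_i'r(\emptyset)$. Given $(x_1,u)$, these are independent standard normal variables. By (F1) and the bound $\sqrt{2\ln(2n)}$ on the largest of $2n$ absolute standard normals, we have, uniformly in the indices,
$$t(w_j)=\frac{F_j+\epsilon\xi_0}{\sqrt{1+\epsilon^2}}+o_p(1),\qquad t(z_{ji})=\frac{F_j+\epsilon(\xi_0+\xi_i)}{\sqrt{1+2\epsilon^2}}+o_p(1).$$
Similarly, $|t(q_l)|\le\epsilon\sqrt{2\ln(2n)}+O_p(1)<c_1$, so no $q_l$ is selected.

Since $\max_{0\le i\le m}|\xi_i|=o_p(c_1)$, selection of $z_{ji}$ implies selection of $w_j$. That in turn implies $|F_j|>c_1$. The expected number of $j$ with $|F_j|>c_1$ is $n^{2\delta\epsilon^2+o(1)}$.

Let $A$ be the set of $i$ for which some $z_{ji}$ is selected. Both $\max_jF_j$ and $-\min_jF_j$ equal $\sqrt{2\ln J}+o_p(1)=b-\epsilon+o_p(1)$. Hence, uniformly in $i$,
$$\max_j|F_j+\epsilon(\xi_0+\xi_i)|=b+\epsilon(|\xi_0+\xi_i|-1)+o_p(1),$$
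and therefore
$$i\in A\iff|\xi_0+\xi_i|>1+o_p(1).\tag{A.1}$$

*The new residual.* Write a dot for demeaning. Applying (F1) to sums and differences shows that any two innovations $\varepsilon,\zeta$ satisfy
$$|\dot\varepsilon'\dot\zeta-T\,I(\varepsilon=\zeta)|\le C\sqrt{T\ln n}.\tag{A.2}$$
Because $2\delta\epsilon^2<\kappa_1/4$, the demeaned selected covariates lie in the span of at most $T^{1/4}$ demeaned innovations. This collection excludes $u$, every $v_l$, and every $e_i$ with $1\le i\le m$ and $i\notin A$. By (A.2) and Gershgorin's theorem, its Gram matrix has smallest eigenvalue at least $T/2$.

Let $P$ project on the demeaned selected covariates. Then $\|P\varepsilon\|^2\le CT^{1/4}\ln n$ for every excluded innovation $\varepsilon$. Since $r(S_1)$ is proportional to $\dot u-Pu$, the Cauchy–Schwarz inequality gives
$$\varepsilon'r(S_1)=\varepsilon'\dot u/\|\dot u\|+o(1)$$
uniformly over excluded $\varepsilon\ne u$. In particular, $|v_l'r(S_1)|\le C\sqrt{\ln n}$.

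For $i\in A$, the vector $r(S_1)$ is orthogonal to some $z_{ji}-w_j$. Hence $|e_i'r(S_1)|\le\|\dot e_{ji}\|/(\epsilon T)=o(1)$. With $\xi_i^+=e_i'\dot u/\|\dot u\|$, we obtain
$$\frac1m\sum_{i=1}^me_i'r(S_1)=\frac1m\sum_{i=1}^m\xi_i^+I(i\notin A)+o_p(1).\tag{A.3}$$

*Second stage.* Given $(x_1,u,e_0)$, the pairs $(\xi_i,\xi_i^+)$ are IID standard bivariate normal, with correlation $2^{-1/2}+o_p(1)$. For any $\eta>0$, the expected fraction of $i$ for which $|\xi_0+\xi_i|$ is within $\eta$ of one is at most $2\eta$. By (A.1) and Cauchy–Schwarz, replacing $I(i\notin A)$ by $I(|\xi_0+\xi_i|\le1)$ therefore changes (A.3) by $o_p(1)$.

By (3) and Chebyshev's inequality, (A.3) equals $-2^{-1/2}\psi_1(\xi_0)+o_p(1)$. The variable $\psi_1(\xi_0)$ has a fixed distribution and is almost surely nonzero. It follows that
$$\Big|m^{-1/2}\sum_{i=1}^me_i'r(S_1)\Big|\ge\ln^{3/4}n.$$
Also $\|q_l\|\le2\sqrt T$ for all $l$, by (F1). Every $q_l$ thus has an absolute second-stage t-ratio of at least $(\ln^{3/4}n-C\sqrt{\ln n})/2$, which exceeds $c_2$. ∎

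#### A.2.2 Proof of Proposition 1

Let $P$ project on the constant and blocks $1,\dots,G$. Every covariate has variance at most three. By (F1) and the central limit theorem, the following hold with probability tending to one:

- $\|x_i\|^2\le4T$ for all $i$;
- $\|Pu\|^2/\|u\|^2\le3N/T$;
- $V_1$ and $\|u\|/\|M_\emptyset y\|$ are both within $c_1T^{-1/2}$ of $2^{-1/2}$.

Let $\mathcal F_g$ be generated by $u$, $f_1,\dots,f_g$ and the $e_{hi}$ with $h<g$. Let $\mathcal V$ be spanned by the constant and the covariates in $\bar S_{g-1}$. Let $\mathcal V^+$ be spanned by $\mathcal V$, $w_g$ and the covariates from earlier blocks that the scheduled procedure adds at stage $g$. The vectors $y,w_g$ and both subspaces are $\mathcal F_g$-measurable. The innovations $f_{g+1}$ and $e_{gi}$ are independent of $\mathcal F_g$.

Apply Lemma A2 conditionally on $\mathcal F_g$, on the event $\|w_g\|^2\le4T$, with $c=c_g$ and $\bar c=c_2$. The failure probabilities sum over $g$ to at most $Cne^{-c_2^2}=o(1)$.

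The number $a$ in that lemma is the ratio of the norms of the residuals of $y$ on $\mathcal V^+$ and on $\mathcal V$. When such a subspace contains $w_1$, the squared residual norm lies between $\|u\|^2-\|Pu\|^2$ and $\|u\|^2$. Hence $|a-a_g|\le C(N/T+c_1T^{-1/2})\le C\Delta_g$. This proves (a) and (b).

For (c), note that every covariate outside blocks $1,\dots,g$ is independent of $\mathcal F_g$. By Lemma A1, the probability that such a covariate has $|t_i(\bar S_{g-1})|>c_g$ for some $g\le G$ is at most
$$(1+o(1))\,[\alpha_n+2Gn\bar\Phi(c_2)]=\alpha_n+o(1),$$
because $G\le n/c_2^2$. Off this event, OCMT agrees with the scheduled procedure as long as each hub is significant at its own stage. The t-ratio of the hub is at least $W_g/2$, which proves the first claim.

Finally, $\max_i|e_{G+1,i}'r(\bar S_G)|\le c_2$ except with probability $2n\bar\Phi(c_2)=o(1)$. Each terminal spoke then has a t-ratio of at least $(4c_2-c_2)/2>c_2$. ∎

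#### A.2.3 Proof of Theorem 2

Take $m_g=m=\lceil c_2^8\rceil$ for $g\ge1$, $G=\lfloor\bar N/(m+1)\rfloor$, and no terminal block. Assumption 2 gives $G\to\infty$. Use equal loadings within each block:
$$\rho_1=c_1\sqrt{2/T},\qquad\rho_{g+1}=\frac{c_2}{a_g\phi(0)\sqrt m}.$$
Then $m\rho_g^2\le4\pi c_2^2$, so Lemma A3 gives the bounds on $\Lambda$ and the condition number. Also $\Delta_g=O(c_2^{-3})$, uniformly in $g$.

Work on the event of Proposition 1 and put $h_g=\rho_gW_g$. We claim that $|h_g-c_g|\le1/c_2$ for all $g$. This holds for $g=1$, since $h_1=c_1+O(c_1^2T^{-1/2})$.

Suppose it holds for $g$. Part (a) gives
$$h_{g+1}=c_2\big[e^{-(h_g-c_g)^2/2}-e^{-(h_g+c_g)^2/2}\big]+O(c_2^{-2}).$$
The second exponential is at most $e^{-c_1^2/2}\le n^{-1+o(1)}\le c_2^{-3}$. The first is within $1/(2c_2^2)$ of one. Therefore
$$|h_{g+1}-c_2|\le\frac1{2c_2}+O(c_2^{-2})\le\frac1{c_2},$$
which proves the claim.

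It follows that $W_g=h_g/\rho_g>2c_2$ for every $g\le G$. By part (c), OCMT follows the schedule, so $\hat P\ge G$. By part (b), it selects at least a fraction $1/2-o(1)$ of every block. Blocks $2,\dots,G$ consist of noise variables and contain $(1-o(1))\bar N$ spokes. ∎

#### A.2.4 Proof of Theorem 3

Let $\ell=\ln n$ and $m_g=2^{g-1}\lceil\ell^{11}\rceil$ for $1\le g\le G$. Here $G$ is the largest index for which this number is at most $\min(n,T)/\ell^4$. Then $N\le3\min(n,T)/\ell^4$. Put all other covariates in the terminal block, and set
$$\rho_{gi}=\frac{\ell^{4i/m_g}}{\sqrt{m_{g-1}}}\quad(g\le G),\qquad\rho_{G+1}=\frac{4\ell^3}{\sqrt{m_G}}.$$
These choices do not involve the critical values.

The squared loadings sum to at most $2\ell^8$ in each ordinary block, and to at most $32\ell^{10}\max(1,n/T)$ in the terminal block. Lemma A3 gives the bound on $\Lambda$. If $c_2\le\ell$, Proposition 1 applies with $\Delta_g=O(\ell^{-2})$.

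We claim that $\ell^{-2}\le V_g\le1$ for all $g\le G+1$. This holds for $g=1$. Suppose it holds for some $g\le G$. The numbers $\rho_{gi}W_g=V_g\ell^{4i/m_g}$ form a geometric progression that starts below $2$ and ends at or above $\ell^2$. The fraction of them that lie in $[c_g,c_g+1]$ is at least
$$\frac{\ln(1+1/c_g)}{4\ln\ell}-\frac1{m_g}\ge\frac1{5\ell\ln\ell}.$$
On that interval $\psi_{c_g}\ge1/5$. On $[0,\infty)$ we have $0\le\psi_{c_g}\le\phi(0)$. Part (a) therefore gives
$$\frac1{36\,\ell\ln\ell}-O(\ell^{-2})\le V_{g+1}\le\phi(0)+o(1),$$
which proves the claim.

Consequently $W_g\ge\ell^{7/2}>2c_2$ for all $g\le G$, and $\rho_{G+1}W_{G+1}\ge4\ell\ge4c_2$. By part (c), all $n-N-1$ terminal spokes are selected. ∎

#### A.2.5 Proof of Theorem 4

Take $G=1$, $m_1=k^*$ and $\rho_1=c_1\sqrt{2/T}$. Add a terminal block with $L$ spokes and loading $\rho_2=16c_2/\sqrt{k^*}$. This loading is at most one if $C_0\ge256$. Lemma A3 gives the bound on $\Lambda$.

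We have $\Delta_1\le C_0^{-1/2}+o(1)$ and $\rho_1W_1=c_1+o(1)$. Proposition 1(a) gives
$$V_2\ge\phi(0)/\sqrt2-CC_0^{-1/2}-o(1)\ge1/4$$
when $C_0$ is large enough. Thus $\rho_2W_2\ge4c_2$. Since also $W_1>2c_2$, part (c) completes the proof. ∎

#### A.2.6 Proof of Proposition 2

By Lemma A1, with high probability $S_1$ consists of $K$ and a subset of the pseudo-signals. Call this event $\mathcal E$. On $\mathcal E$ there are at most $2^{k^*}$ possible values of $S_1$.

Fix $S\supseteq K$ with $|S|\le k+2k^*$, and let $\mathcal R(S)=\{i\notin S:|t_i(S)|>c_2\}$. The population residuals of the other covariates on $X_S$ are independent of $(y,X_S)$. By (2), the vector of t-ratios is therefore independent of $(y,X_S)$. It has the law of
$$(Z_{0i}/s_i)_{i\notin S},\qquad s_i^2=T^{-1}\sum_{l=1}^{\nu}Z_{li}^2,\qquad\nu=T-2-|S|,$$
where $Z_0,\dots,Z_\nu$ are IID $N(0,R_S)$. By (F1), $\Pr(s_i<0.99)\le e^{-T/C}$.

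(a) The probability that $\mathcal E$ occurs and the second stage adds a covariate is at most
$$2^{k^*}n\,(e^{-0.49c_2^2}+e^{-T/C}).$$
This tends to zero, because $2^{k^*}n\le e^{0.43c_2^2}$ and $c_2^2=o(T)$.

(b) Define
$$F=\Big[\sum_{i\notin S}\big(|Z_{0i}|+c_2/4-c_2s_i\big)_+^2\Big]^{1/2}.$$
Since $c_2^2\le T$, this is a $\sqrt{2\Lambda}$-Lipschitz function of the underlying standard Gaussian array. A union bound gives
$$\Pr(F>0)\le\pi_n:=n\,(e^{-0.27c_2^2}+e^{-T/C})\to0.$$
If at least $j\ge1$ of the ratios exceed $c_2$ in absolute value, then $F>c_2\sqrt j/4$. Put $\eta=c_2^2/(128\Lambda)$, so that $\eta\ge3/2$. By (F4), $\Pr(|\mathcal R(S)|\ge j)\le\pi_ne^{-2\eta j}$. Hence
$$\sum_{B\ne\emptyset}e^{\eta|B|}\Pr[B\subseteq\mathcal R(S)]=E\big[(1+e^\eta)^{|\mathcal R(S)|}-1\big]\le\pi_n\sum_{j\ge1}(e^{-2\eta}+e^{-\eta})^j\le\pi_n.\tag{A.4}$$

Let $L=\max(1,k^*\ln2/\eta)$. Suppose that $\mathcal E$ occurs and at least $L$ covariates are added after the first stage. Stop at the first stage $j$ at which this total is reached. Let $B_l$ be the set added at stage $l$, and let $U_l=B_1\cup\dots\cup B_l$. Then $|U_{j-1}|\le k+2k^*$, $\sum_{l=2}^j|B_l|\ge L$, and $\emptyset\ne B_l\subseteq\mathcal R(U_{l-1})$ for $2\le l\le j$.

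For a *fixed* sequence of sets, the event $\{B_l\subseteq\mathcal R(U_{l-1})\}$ is determined by $(y,X_{U_l})$ and is independent of $(y,X_{U_{l-1}})$. These events are therefore mutually independent. Fithian et al. (2015, Section 4) use a related separation property along a selection path.

Sum over all such sequences, applying (A.4) to $B_j$, then to $B_{j-1}$, and so on. The probability in question is at most
$$2^{k^*}e^{-\eta L}\sum_{j\ge2}\pi_n^{j-1}\le2\pi_n.$$
So with high probability fewer than $L$ covariates are added. Their number is then at most $k^*\ln2/\eta\le100\Lambda k^*/c_2^2$. ∎

#### A.2.7 Proofs of Corollaries 1 and 2

For Corollary 1, choose $n_1$ large and $n_{j-1}\le\ln n_j$ for $j\ge2$. Concatenate the designs of Theorem 3 for $n_1,n_2,\dots$. Let them share the signal and use otherwise independent innovations. Shorten each terminal block so that the first $j$ designs contain exactly $n_j$ covariates.

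At $n=n_j$, put the older covariates in $\mathcal F_1$, treat them as an earlier block, and count them in $N$. The proofs of Proposition 1 and Theorem 3 then apply unchanged, since they place no restriction on which covariates from earlier blocks are selected.

Order the nonzero net effects by appearance. Those of design $j$ have rank at most $2\ln^{11}n_j$ and size at most $\ln^4n_j/\sqrt{T(n_j)}$. They are therefore $O(i^{-\gamma})$ for every $\gamma>0$.

For Corollary 2, with probability tending to one the selected set contains the signal and all terminal spokes. On this event, $\|\tilde u\|^2$ lies between the residual sums of squares for that fixed set and for all $n$ covariates. Both are chi-square variables with $(1/2+o(1))T$ degrees of freedom. This proves the first claim.

Let $X$ be the matrix of all covariates. On the same event,
$$\|M_\emptyset u\|^2-\|\tilde u\|^2=u'M_\emptyset X(\tilde\beta-\beta)\le\|X'M_\emptyset u\|\,\|\tilde\beta-\beta\|.$$
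The left side is $(1/2+o_p(1))T$, and $E\|X'M_\emptyset u\|^2\le3nT$. Hence $1/\|\tilde\beta-\beta\|=O_p(1)$. ∎

## B Lemmas

**Lemma A1** *Let $x_i\sim N(0,vI_T)$, with $v>0$, be independent of $(y,S,X_S)$. If $c\to\infty$, $c^{14}\le T$ and $|S|\le T/c^3$, then uniformly*
$$\Pr(|t_i(S)|>c)\le(2+o(1))\bar\Phi(c).$$

**Proof.** Conditionally on $(y,S,X_S)$, the t-ratio has the law of $Z/s$, where $Z\sim N(0,1)$ and $Ts^2\sim\chi^2_{T-2-|S|}$. By (F1), $s\ge1-Cc^{-3}$ except with probability $e^{-c^2}=o(\bar\Phi(c))$. The result follows because $\bar\Phi(c-Cc^{-2})/\bar\Phi(c)\to1$. ∎

**Lemma A2** *Let $y,w\in\mathbb R^T$ and subspaces $\mathcal V\subseteq\mathcal V^+$ be nonrandom. Suppose $w\in\mathcal V^+$, $y\notin\mathcal V^+$, $\|w\|^2\le4T$ and $1\le D:=\dim\mathcal V^+\le T/2$. Let $r$ and $r^+$ be the normalised residuals of $y$ on these subspaces, and put $a=r'r^+$.*

*Let $f,e_1,\dots,e_m$ be innovations. Put $z_i=\rho_iw+e_i$, with $0<\rho_i\le\rho\le1$, and $h_i=\rho_iw'r$. Let $A$ index the $z_i$ whose t-ratio given $\mathcal V$ exceeds $c$ in absolute value. Let $r^{++}$ be the normalised residual of $y$ on $\mathcal V^+$ and $(z_i)_{i\in A}$.*

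*Suppose $1\le c\le\bar c$ and $\bar c^2\le m\le T/300$, and put*
$$\Delta=\bar cm^{-1/2}+(m/T)^{1/2}+\bar c\,(D/T+T^{-1/2}+\rho^2).$$
*Then, with probability at least $1-Ce^{-\bar c^2}$,*
$$\Big|m^{-1/2}\Big(f-m^{-1/2}\sum_ie_i\Big)'r^{++}-\frac am\sum_i\psi_c(h_i)\Big|\le C\Delta,\qquad\frac{|A|}m\ge\frac1m\sum_i\bar\Phi(c-h_i)-C\Delta.$$

**Proof.** *Step 1: the bias of the unselected spokes.* Let $\xi_i=e_i'r$, and write $\xi_i^+=e_i'r^+=a\xi_i+\zeta_i$. Let $Q$ project off $\mathcal V$ and $y$. The t-ratio of $z_i$ is $(h_i+\xi_i)/s_i$, where
$$Ts_i^2=\|Qe_i\|^2+2\rho_iw'Qe_i+\rho_i^2\|Qw\|^2.$$
The pair $(s_i,\zeta_i)$ depends only on $(I_T-rr')e_i$, so it is independent of $\xi_i$. Since $|s_i-1|\le|s_i^2-1|$, the last display gives
$$[E(s_i-1)^2]^{1/2}\le C(D/T+T^{-1/2}+\rho^2).$$

Put $I_i=I(i\notin A)$ and $I_i^0=I(|h_i+\xi_i|\le c)$. Given $(s_i,\zeta_i)$, these indicators differ only when $\xi_i$ lies in a set of length $2c|s_i-1|$. Also $(1+|x|)\phi(x)\le1$. Therefore
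$$E\big[(1+|\xi_i^+|)\,|I_i-I_i^0|\big]\le2c\,E\big[|s_i-1|(1+|\zeta_i|)\big]\le C\Delta.$$
By (3), $E(\xi_i^+I_i^0)=-a\psi_c(h_i)$. In addition, $E(1-I_i^0)\ge\bar\Phi(c-h_i)$.

The pairs $(\xi_i^+,I_i)$ are independent across $i$. With the stated probability, (F3) now gives the bound on $|A|$ and
$$\Big|\frac1m\sum_{i\notin A}\xi_i^++\frac am\sum_i\psi_c(h_i)\Big|\le C\Delta.\tag{B.1}$$

*Step 2: the effect of projecting on the selected spokes.* Let the columns of $H$ be the residuals of $e_1,\dots,e_m$ on $\mathcal V^+$. By (F1) and (F2), with probability at least $1-3e^{-\bar c^2}$,
$$\|\xi^+\|\le3\sqrt m,\qquad\lambda_{\min}(H'H)\ge T/4,\qquad\|H'H-(T-D)I_m\|\le C\sqrt{mT},$$
where the last norm is the spectral norm. The rest of this step is deterministic and holds for every $A$.

Since $w\in\mathcal V^+$, adjoining $(z_i)_{i\in A}$ to $\mathcal V^+$ is the same as adjoining $(e_i)_{i\in A}$. Thus
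$$r^{++}=\frac{r^+-H_A\gamma}{\omega},\qquad\gamma=(H_A'H_A)^{-1}\xi_A^+,\qquad\omega^2=1-\gamma'\xi_A^+.$$
Here $\|\gamma\|\le12\sqrt m/T$ and $0\le1-\omega^2\le36m/T$.

Let $U$ be the complement of $A$. The matrix $H_U'H_A$ is a submatrix of $H'H-(T-D)I_m$, so its norm is at most $C\sqrt{mT}$. Since $e_i'r^{++}=0$ for $i\in A$,
$$\sum_ie_i'r^{++}=\omega^{-1}\Big(\sum_{i\in U}\xi_i^+-\mathbf 1'H_U'H_A\gamma\Big)=\sum_{i\in U}\xi_i^++O\big(m\sqrt{m/T}\big).\tag{B.2}$$

Finally, $f$ is independent of $r^{++}$, so $|f'r^{++}|\le\sqrt2\,\bar c$ except with probability $e^{-\bar c^2}$. Combining this with (B.1) and (B.2) proves the lemma. ∎

**Lemma A3** *In a chain design, let $\lambda=\max(1,\max_g\sum_i\rho_{gi}^2)$, including any terminal block. Then $\Lambda\le24\lambda$, and the condition number of $\Sigma$ is at most $384\lambda^2$.*

**Proof.** We work with a single observation. Let $d_j^2=(\Sigma^{-1})_{jj}$ and $D=\mathrm{diag}(d_j)$. Conditioning reduces a covariance matrix, and the variance of covariate $j$ given any set of other covariates is at least $d_j^{-2}$. Hence $\Lambda\le\lambda_{\max}(D\Sigma D)$.

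The innovations are recovered from the covariates by
$$e_{gi}=z_{gi}-\rho_{gi}w_g,\qquad f_1=w_1,\qquad f_{g+1}=w_{g+1}+m_g^{-1/2}\sum_ie_{gi}.\tag{B.3}$$
The number $d_j^2$ is the sum of the squared coefficients of covariate $j$ in this linear map. So $d_j\ge1$, $d_j^2\le2$ for a spoke, and $d_j^2\le1+2\lambda$ for a hub.

For a unit vector $v$, write $\sum_jv_jd_jx_j=\sum_g\gamma_gw_g+\varepsilon$. Here $\varepsilon$ collects the spokes' own innovations and any covariates outside the blocks, so $\mathrm{Var}(\varepsilon)\le2$. Cauchy–Schwarz within each block gives $\sum_g\gamma_g^2\le1+4\lambda\le5\lambda$. The hubs are mutually independent, with variance at most two. The total variance is therefore at most $2(10\lambda+2)\le24\lambda$. This bounds both $\Lambda$ and $\lambda_{\max}(\Sigma)$.

The map (B.3) is the composition of two maps, with norms at most $1+\sqrt\lambda$ and $2$. Hence $\lambda_{\min}(\Sigma)\ge1/(16\lambda)$. ∎
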